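# Existence and Universality of Additive Factor Models for Matrix and Tensor Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor models for array-valued time series are usually postulated and then estimated. We determine when an additive one exists. For tensors of any order, we define a sequence of *Kronecker eigenvalues* of the covariance matrix. One of them stays bounded as the dimensions grow if and only if the series is a sum of boundedly many additive components with fixed loadings and a noise with bounded covariance. This extends the existence criterion of Chamberlain and Rothschild from vectors to arrays, under finite variances alone. We then prove that additive models are universal. If the responses to all shocks are close to some nontrivial algebraic model, with loadings that may depend on the shock, then the series is additive with fixed loadings. For matrices, the resulting model is the modewise additive factor model of Chen, Han, Li and Xu. For tensors, loadings on every subset of the modes are needed. No constant depends on the dimensions or on the strength of the factors. The main technical tool is a dimension-free matrix Markov inequality for random additive subspaces.

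## 1 Introduction

Large factor models for vectors rest on a representation theorem. Chamberlain and Rothschild (1983) showed that a sequence of random variables has finitely many factors, and an idiosyncratic part with bounded covariance, exactly when only finitely many eigenvalues of its covariance matrices diverge. Forni and Lippi (2001) proved the dynamic version. Hallin, Nisol and Tavakoli (2023) treated functional data driven by finitely many scalar factors. In these settings the factor model follows from a condition on second moments.

For matrix and tensor time series, the literature has instead proposed a succession of models. These include Tucker models (Wang, Liu and Chen, 2019; Chen, Yang and Zhang, 2022), CP models (Chang et al., 2023), and models with time-varying main effects (Lam and Cen, 2025; Liu, Lam and Cen, 2026). Following Yuan et al. (2023), Chen, Han, Li and Xu (2025) study the modewise additive factor model (MAFM)

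$$X_t=F_tA^\top+BG_t^\top+E_t, \tag{1.1}$$

where $A$ and $B$ have few columns and $\operatorname{Cov}(\operatorname{vec}E_t)$ has bounded operator norm. They motivate it by the rigidity of multiplicative models, and they develop estimation and inference assuming that it holds.

Two questions come before estimation. Which series admit such a representation? And would some other low-complexity model reach series that additive models miss? The vector theory answers neither. In (1.1) every row and every column has its own factors, so the number of diverging eigenvalues is itself unbounded.

In this paper, we answer both questions for tensors of every order. Theorem 4.1 gives a necessary and sufficient condition for an additive representation in terms of the covariance matrix alone. Corollary 4.2 is its version for a single infinite array. Theorem 4.3 shows that every nontrivial algebraic model that is stable under modewise linear maps leads back to an additive one. Proposition 2.1 shows that no type of additive component can be omitted.

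The noiseless forms of these statements follow from known algebra. Flanders (1962) showed that a linear space of matrices of bounded rank has the form (1.1) with $E_t=0$. Bik, Draisma and Eggermont (2019, Theorem 10) proved that every nontrivial Zariski-closed condition on tensors that is functorial in each mode implies bounded partition rank, in the sense of Naslund (2020). Their theorem gives our noiseless case when the shocks are treated as an extra mode, and Lemma B.1 adapts their differentiation argument. Karam (2022), Briët and Castro-Silva (2024) and Methawisal (2026) relate exact tensor ranks to the ranks of restrictions.

For matrices there are also related metric results. Noncommutative Khintchine inequalities split a random matrix into row and column parts with controlled norms (Lust-Piquard and Pisier, 1991; Pisier and Ricard, 2017; Cadilhac, 2019). Franks, Soma and Goemans (2023) study approximate zero blocks, with tolerances that depend on the input. Our choice of a base point follows the maximal-volume idea of Goreinov and Tyrtyshnikov (2001).

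The new content is stability under noise of bounded covariance, at every order, uniformly in the dimensions and the signal strength. This does not follow from the exact results by continuity. The signal may be arbitrarily larger than the noise, and sets of bounded partition rank need not even be closed (Baily and Danelon, 2026). Differentiating an approximate polynomial relation produces *random* loadings that work, on average, for each shock separately. Bounded covariance requires one set of loadings that works for all shocks at once. Theorem 5.2 closes this gap.

### 1.1 Notation

Let $\mathbb T=\mathbb R^{d_1\times\cdots\times d_K}$. For $S\subseteq[K]$, let $\mathbb T_S$ be the space of tensors indexed by the modes in $S$, with $\mathbb T_\emptyset=\mathbb R$. In outer products, the modes are returned to their natural order. We write $\|T\|_F$ for the Frobenius norm and $\|M\|$ for the operator norm of a matrix. The spectral norm $\|T\|_\sigma$ is the maximum of $\langle T,x_1\otimes\cdots\otimes x_K\rangle$ over unit vectors. Distances are Frobenius distances unless stated otherwise. The projection onto the orthogonal complement of a subspace $\mathcal A$ is $\Pi_{\mathcal A}^\perp$.

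A *probe of size $m$* is a tuple $W=(W_1,\dots,W_K)$ with $W_k\in\mathbb R^{m\times d_k}$. It compresses $T$ to

$$T[W]=T\times_1W_1\cdots\times_KW_K\in\mathbb M:=\mathbb R^{m\times\cdots\times m}.$$

Thus $\operatorname{vec}T[W]=\mathbf W\operatorname{vec}T$, where $\mathbf W=W_K\otimes\cdots\otimes W_1$. A tensor in $\mathbb T_S$ is compressed in its own modes. A *Gaussian probe* has independent standard normal entries and satisfies

$$\mathbb E\|T[W]\|_F^2=m^K\|T\|_F^2. \tag{1.2}$$

The constants $c,C$ never depend on $d_1,\dots,d_K$.

### 1.2 Organization

Section 2 defines additive representations, and Section 3 introduces Kronecker eigenvalues. Section 4 states the existence and universality theorems. Section 5 presents the Markov inequality, and Section 6 concludes. The proofs are in the Appendix.

## 2 Additive Factor Representations

Throughout, a time series is assumed to satisfy the following condition.

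**(C1)** The series $X_t\in\mathbb T$ is weakly stationary, with mean zero and finite covariance $\Sigma=\operatorname{Cov}(\operatorname{vec}X_t)$.

An *additive representation with $R$ loadings* is a decomposition

$$X_t=\sum_{a=1}^R L_a\otimes F_{a,t}+E_t,\qquad L_a\in\mathbb T_{S_a},\quad F_{a,t}\in\mathbb T_{S_a^c}, \tag{2.1}$$

where the sets $S_a\subseteq[K]$ are nonempty and the loadings $L_a$ are deterministic. A loading on $[K]$ is called *global*. It multiplies a scalar factor, as in a vector factor model. For $K=2$, the loadings on $\{1\}$ and $\{2\}$ are the columns of $B$ and $A$ in (1.1). So (2.1) without global loadings is exactly the MAFM.

The signal in (2.1) lies in the *additive space* $\mathcal A=\sum_aL_a\otimes\mathbb T_{S_a^c}$. Define

$$\mathcal E_R(\Sigma)=\inf\big\{\|\Pi_{\mathcal A}^\perp\Sigma\Pi_{\mathcal A}^\perp\|:\ \mathcal A\text{ is additive with at most }R\text{ loadings}\big\}.$$

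This is the infimum of $\|\operatorname{Cov}(\operatorname{vec}E_t)\|$ over the representations (2.1). Indeed, every representation has $\Pi_{\mathcal A}^\perp E_t=\Pi_{\mathcal A}^\perp X_t$, and one may take $E_t=\Pi_{\mathcal A}^\perp X_t$. With that choice, the factors and the noise are time-invariant linear functions of $X_t$.

Formula (1.1) suggests using only loadings on single modes. For tensors, this is not enough.

**Proposition 2.1.** *For every nonempty $S\subseteq[K]$ and every $R\ge1$, there is a noiseless series $X_t=L\otimes F_t$, with $L\in\mathbb T_S$, that has the following property. Every additive space with at most $R$ loadings, none of them on $S$, satisfies $\|\Pi_{\mathcal A}^\perp\Sigma\Pi_{\mathcal A}^\perp\|\ge1$.*

By rescaling, the lower bound can be made arbitrarily large.

**Remark 1** (The usual spectra do not decide existence). Let $g\sim N(0,I_d)$ and consider the $d\times d$ matrix $X=\sqrt d\operatorname{diag}(g)$. Its covariance has the same eigenvalues as that of $g\mathbf 1^\top$, which is an exact MAFM. Its modewise covariances $\mathbb EXX^\top$ and $\mathbb EX^\top X$ are those of white noise. Yet $\mathcal E_R(\Sigma)\ge d-R$. To see this, note that the squared lengths of the projections of the $e_ie_i^\top$ onto $\mathcal A$ sum to at most $R$. Hence $\Pi_{\mathcal A}^\perp\Sigma\Pi_{\mathcal A}^\perp$ has trace at least $d(d-R)$ and rank at most $d$.

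## 3 Kronecker Eigenvalues

Let $W$ be a Gaussian probe of size $m$. The *$m$th Kronecker eigenvalue* of $\Sigma$ is

$$\lambda_m^\otimes(\Sigma)=\sup\Big\{\mathbb E\,\lambda_{\min}(\mathbf W\Sigma_0\mathbf W^\top):\ 0\preceq\Sigma_0\preceq\Sigma,\ \operatorname{rank}\Sigma_0\le m^K\Big\}. \tag{3.1}$$

One may think of $\Sigma_0$ as the covariance of the part of $X_t$ explained by $m^K$ scalar shocks. The probe forms $m$ random portfolios along each mode and returns a small table. The smallest eigenvalue measures whether the shocks move that table in every direction. No loadings appear in the definition.

For $K=1$, the quantity $\lambda_m^\otimes(\Sigma)$ equals the ordinary eigenvalue $\lambda_m(\Sigma)$ up to constants depending on $m$. For the lower bound, take $\Sigma_0$ to be $\lambda_m(\Sigma)$ times the projection onto the leading $m$ eigenvectors. The upper bound is part of Theorem 4.1, because $\mathcal E_{m-1}=\lambda_m$ when $K=1$.

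## 4 Theoretical Properties

### 4.1 Existence of an Additive Representation

**Theorem 4.1.** *Let $K,m\ge1$ and put $R_m=m^K\{(m+1)^K-m^K\}$. There is a constant $C=C(K,m)$ such that, for all dimensions and every covariance matrix $\Sigma$,*

$$C^{-1}\,\mathcal E_{R_m}(\Sigma)\ \le\ \lambda_m^\otimes(\Sigma)\ \le\ m^{2K}\,\mathcal E_{m-1}(\Sigma).$$

Consequently, a sequence of series of growing dimensions has additive representations with boundedly many loadings and bounded noise covariance if and only if some Kronecker eigenvalue stays bounded. The left inequality is the substantial one. It needs no distributional assumption, no independence among the factors, and no condition on their strengths.

For a single infinite array, the loadings can be chosen once and for all.

**Corollary 4.2.** *Let $X_t=(X_{t,\mathbf n})_{\mathbf n\in\mathbb N^K}$ be an array whose windows $[d]^K$ satisfy (C1), with covariances $\Sigma_d$. The following are equivalent.*

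*(a) $\sup_d\lambda_m^\otimes(\Sigma_d)<\infty$ for some $m$.*

*(b) Equation (2.1) holds entrywise with finitely many deterministic infinite arrays $L_a$ and square-integrable factors, and the covariance matrices of the windows of $E_t$ are uniformly bounded in operator norm.*

**Remark 2** (A local criterion). Applying the right inequality of Theorem 4.1 to each $\Sigma_0$ in (3.1) gives

$$\mathcal E_{R_m}(\Sigma)\le C\sup_{\Sigma_0}\mathcal E_{m-1}(\Sigma_0).$$

So if every group of $m^K$ shocks has an additive representation with $m-1$ loadings of its own, then the whole series has one with common loadings.

**Remark 3** (Comparison with the MAFM assumptions). The noise bound in Theorem 4.1 is the upper bound in Assumption 1 of Chen et al. (2025). Their estimation theory also uses Gaussian noise, independence between components, and independent factor rows. Our representation does not assert these properties, nor that the noise is uncorrelated with the factors.

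### 4.2 Universality of Additive Models

We now ask whether some other model could do better. We allow any model of the following kind.

**Assumption 1** (Algebraic model). The class $\mathscr Z$ consists of a nonempty set of order-$K$ tensors in each format. It is closed under modewise linear maps, including maps that change the format. For some $m$, a nonzero homogeneous polynomial of degree $D\ge1$ vanishes on $\mathscr Z\cap\mathbb M$.

Matrices of rank at most $r$ satisfy Assumption 1 with $m=D=r+1$. For $K\ge2$, so do tensors of bounded Tucker, CP, tensor-train, slice or partition rank. So does any tensor network with fixed bond dimensions in which no node carries all the modes. Each of these classes has $O(m^{K-1})$ parameters in $\mathbb M$, and therefore lies in a hypersurface when $m$ is large. Membership in $\mathscr Z$ fixes no loadings.

**Theorem 4.3.** *Suppose Assumption 1 holds. In each case below, the conclusion holds for an additive space $\mathcal A$ with at most $m^{K-|S|}$ loadings on each proper subset $S$ and no global loading, and with $C=C(K,m,D)$.*

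*(i) (Responses.) If $\operatorname{dist}(\mathbb E[\xi X_t],\mathscr Z)\le\eta$ for every scalar random variable $\xi$ with $\mathbb E\xi^2\le1$, then*
$$\|\Pi_{\mathcal A}^\perp\Sigma\Pi_{\mathcal A}^\perp\|\le C\eta^2.$$

*(ii) (Paths.) Let $X_1,\dots,X_n$ be arbitrary tensors. If every sum of at most $D$ of them, with repetitions allowed, is within $\eta$ of $\mathscr Z$, then*
$$\max_t\operatorname{dist}(X_t,\mathcal A)\le C\eta.$$

*(iii) (Gaussian snapshots.) If $X_t$ is Gaussian, then*
$$\mathbb E\operatorname{dist}^2(X_t,\mathcal A)\le C\,\mathbb E\operatorname{dist}^2(X_t,\mathscr Z).$$

*Parts (ii) and (iii) also hold when all distances are taken in the spectral norm.*

Part (i) has a converse. Suppose (2.1) holds without global loadings and $\|\operatorname{Cov}(\operatorname{vec}E_t)\|\le\eta^2$. Then every response $\mathbb E[\xi X_t]$ is within $\eta$ of the tensors of partition rank at most $R$.

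For matrices, all three conclusions are the MAFM with $m$ loadings on each side. Part (iii) says that, for a Gaussian series, choosing new loadings at every date gains at most a constant factor over a somewhat larger additive model with fixed loadings. Gaussianity cannot simply be dropped from (iii). For independent standard normal vectors $g$ and $h$, the matrix $gh^\top$ has rank one and identity covariance. Parts (i) and (ii) are distribution free.

### 4.3 General Polynomial Restrictions

Both theorems come from one statement about an arbitrary family of tensors. We prove it in two settings, each of which specifies a norm on tensors and a norm $\|\cdot\|_*$ on functions of a probe.

- **Setting F.** Tensors carry the Frobenius norm, and $\|\phi\|_*^2=\mathbb E\phi(W)^2$ for a Gaussian probe $W$.
- **Setting S.** Tensors carry the spectral norm, and $\|\phi\|_*=\sup|\phi(W)|$ over probes whose rows have length at most one.

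Let $f$ be a nonzero homogeneous polynomial of degree $D\ge1$ on $\mathbb M^N$. For $\mathbf T=(T_1,\dots,T_N)\in\mathbb T^N$, put

$$\rho(\mathbf T)=\big\|\operatorname{dist}(\mathbf T[W],\{f=0\})\big\|_*,$$

where the inner distance is the Euclidean distance in $\mathbb M^N$.

**Theorem 4.4.** *Work in either setting, and let $\mathcal H\subset\mathbb T$ be bounded with $0\in\mathcal H$. Suppose that $\rho(\mathbf T)\le\eta$ whenever each $T_b$ is a sum of $D$ elements of $\mathcal H$. Then there is an additive space $\mathcal A$, with at most $Nm^{K-|S|}$ loadings on each nonempty $S$, such that*

$$\sup_{H\in\mathcal H}\operatorname{dist}(H,\mathcal A)\le C(K,m,N,D)\,\eta$$

*in the tensor norm of that setting. If $N=1$, no global loading is needed.*

The constant depends neither on the coefficients of $f$ nor on the size of the elements of $\mathcal H$. Theorem 4.1 is the case in which $f$ is a determinant.

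## 5 Markov Inequality for Random Additive Spaces

The results of this section may be useful elsewhere. If $\mathcal A$ has loadings $L_a$, let $\mathcal A[W]\subseteq\mathbb M$ be the additive space with loadings $L_a[W]$. It contains $T[W]$ for every $T\in\mathcal A$. By (1.2), a Gaussian probe therefore satisfies

$$\mathbb E\operatorname{dist}^2(H[W],\mathcal A[W])\le m^K\operatorname{dist}^2(H,\mathcal A). \tag{5.1}$$

A reverse inequality holds for probes of bounded size. It requires no control of cancellation among the components $L_a\otimes\mathbb T_{S_a^c}$, which may be arbitrarily close to dependent.

**Lemma 5.1.** *Given $K$ and $R$, there is $m=m(K,R)$ with the following property. For every $\epsilon>0$ there is $c=c(K,R,\epsilon)>0$ such that, for every $H\in\mathbb T$ and every additive space $\mathcal A$ with at most $R$ loadings, a Gaussian probe of size $m$ satisfies*

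$$\mathbb P\big\{\operatorname{dist}^2(H[W],\mathcal A[W])\ge c\operatorname{dist}^2(H,\mathcal A)\big\}\ge1-\epsilon.$$

**Theorem 5.2.** *Let $\mathcal A_\omega$ be an additive space with at most $R$ loadings that depend measurably on a random element $\omega$. Then some realization $\omega_0$ satisfies*

$$\Pi^\perp_{\mathcal A_{\omega_0}}\ \preceq\ C(K,R)\;\mathbb E\,\Pi^\perp_{\mathcal A_\omega}.$$

For general random projections, the trace form of the matrix Markov inequality (Ahlswede and Winter, 2002) gives such a bound with the ambient dimension in place of $C(K,R)$. Here both $\mathcal A_\omega$ and its complement may have unbounded dimension, yet the loss is bounded.

## 6 Conclusion

We have characterized the tensor time series that admit an additive factor representation with bounded noise covariance. We have also shown that every algebraic model stable under modewise maps reduces to such a representation. For matrices, this places the MAFM, together with global factors, in the position that the approximate factor model holds for vectors.

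The theory is a representation theory, and it has limits. The number of loadings is determined only up to a polynomial, and the constants are large. We do not give an efficient estimator of $\lambda_m^\otimes$. A specification test based on this quantity, and a frequency-domain version in the manner of Forni and Lippi (2001), are left for future work.

## Appendix A. Proofs for Section 5

We begin with a standard combination of a small-ball bound and a net argument.

**Lemma A.1.** *Let $Z$ be a bilinear map from $\mathbb R^d\times V$ into a Euclidean space, where $\dim V\le n_0$. Let $x,x_1,\dots,x_{2n_0}$ be independent standard normal vectors. For $\epsilon\in(0,1)$ there is $\kappa=\kappa(n_0,\epsilon)>0$ such that, with probability at least $1-\epsilon$,*

$$\sum_i\|Z(x_i,v)\|^2\ge\kappa\,\mathbb E\|Z(x,v)\|^2\quad\text{for all }v\in V.$$

*Proof.* After passing to a quotient of $V$, we may assume that $\mathbb E\|Z(x,v)\|^2=\|v\|^2$ is a Euclidean norm. For a unit vector $v$, the Gaussian vector $Z(x,v)$ has covariance of trace one, so

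$$\mathbb E e^{-s\|Z(x,v)\|^2}\le(1+2s)^{-1/2}.$$

Taking $s=1/(2u^2)$ gives $\mathbb P\{\|Z(x,v)\|\le u\}\le\sqrt e\,u$.

Let $Jv=(Z(x_i,v))_i$. Since $\mathbb E\|J\|_F^2\le2n_0^2$, we have $\|J\|\le b:=2n_0/\sqrt\epsilon$ except with probability $\epsilon/2$. Put $\delta=\epsilon/(24eb^2)$, and take a $\delta$-net of the unit sphere with at most $(3/\delta)^{n_0}$ points. The probability that some point of the net has $\|Jv\|\le2b\delta$ is at most

$$(3/\delta)^{n_0}(2\sqrt e\,b\delta)^{2n_0}=(12eb^2\delta)^{n_0}\le\epsilon/2.$$

Outside these two events, $\|Jv\|\ge b\delta$ on the whole sphere. ∎

**Proof of Lemma 5.1.** We use induction on $K$. For $K=0$, tensors are scalars, the only additive space is $\{0\}$, and we take $m=c=1$.

Let $m'=m(K-1,R)$, and let $c'$ be the corresponding constant for $\epsilon=1/4$. Put

$$n_0=1+R(m')^{K-1},\qquad m=2n_0.$$

It suffices to prove the assertion when only one mode is compressed to size $m$. Compression does not increase the number of loadings, so we can then treat the $K$ modes in turn, each with failure probability $\epsilon/K$.

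Consider mode 1, and write $\mathcal A=\mathbb R^{d_1}\otimes\mathcal A'+\mathcal B$. Here $\mathcal A'\subseteq\mathbb T_{\{2,\dots,K\}}$ is generated by the loadings with $1\notin S_a$, and $\mathcal B\subseteq\mathbb T$ by those with $1\in S_a$. Let $Y(x)$ denote the contraction of $Y$ with $x$ in mode 1. Let $x_1,\dots,x_m$ be the rows of $W_1$, and let $x$ be an independent standard normal vector. The squared distances before and after compression are, respectively,

$$\min_{Y\in H+\mathcal B}\mathbb E_x\operatorname{dist}^2(Y(x),\mathcal A')\qquad\text{and}\qquad\min_{Y\in H+\mathcal B}\sum_{i=1}^m\operatorname{dist}^2(Y(x_i),\mathcal A'). \tag{A.1}$$

Introduce an auxiliary Gaussian probe $W'$ of size $m'$ on modes $2,\dots,K$, and set

$$Q(Y;x,W')=\operatorname{dist}^2\big(Y(x)[W'],\mathcal A'[W']\big).$$

Fix $W'$. As $Y$ ranges over $\mathcal N=\mathbb RH+\mathcal B$, the partially compressed tensor $Y[W']$ ranges over a space of dimension at most $n_0$. This is because each coefficient of a loading in $\mathcal B$ is indexed only by compressed modes. Moreover, $Q$ is the squared norm of a vector that is bilinear in $x$ and $Y[W']$. By Lemma A.1, with probability at least $1-\epsilon/4$ over the $x_i$,

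$$\sum_iQ(Y;x_i,W')\ge\kappa\,\mathbb E_xQ(Y;x,W')\quad\text{for all }Y\in\mathcal N. \tag{A.2}$$

By Fubini's theorem and Markov's inequality, with probability at least $1-\epsilon$ over the $x_i$, the set $\Omega$ of probes $W'$ satisfying (A.2) has probability at least $3/4$. Fix such $x_1,\dots,x_m$.

For every $Y$ and $x$, the induction hypothesis gives $Q(Y;x,W')\ge c'\operatorname{dist}^2(Y(x),\mathcal A')$ on a subset of $\Omega$ of probability at least $1/2$. Using (5.1) and then (A.2), we obtain for every $Y\in\mathcal N$

$$
\begin{aligned}
(m')^{K-1}\sum_i\operatorname{dist}^2(Y(x_i),\mathcal A')
&\ge\mathbb E_{W'}\sum_iQ(Y;x_i,W')\\
&\ge\kappa\,\mathbb E_x\mathbb E_{W'}\big[\mathbf 1_\Omega\,Q(Y;x,W')\big]\\
&\ge\frac{\kappa c'}2\,\mathbb E_x\operatorname{dist}^2(Y(x),\mathcal A').
\end{aligned}
$$

Minimizing over $Y\in H+\mathcal B$ and using (A.1) completes the proof. ∎

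**Proof of Theorem 5.2.** Take $m$ and $c$ from Lemma 5.1 with $\epsilon=1/4$. Let $W$ be a Gaussian probe of size $m$, independent of $\omega$. On $\mathbb M$, define

$$P_{\omega,W}=\Pi^\perp_{\mathcal A_\omega[W]},\qquad\bar P_W=\mathbb E_\omega P_{\omega,W}.$$

For fixed $W$, the range of $P_{\omega,W}$ lies almost surely in the range of $\bar P_W$. Also $\mathbb E_\omega\operatorname{tr}(\bar P_W^+P_{\omega,W})\le m^K$, where $+$ denotes the pseudoinverse. Hence

$$P_{\omega,W}\preceq4m^K\bar P_W \tag{A.3}$$

with $\omega$-probability at least $3/4$. By Fubini's theorem, there is an $\omega_0$ for which (A.3) holds with $W$-probability at least $3/4$.

Now take any $H$. By Lemma 5.1 and (A.3), with $W$-probability at least $1/2$,

$$c\operatorname{dist}^2(H,\mathcal A_{\omega_0})\le\operatorname{dist}^2(H[W],\mathcal A_{\omega_0}[W])\le4m^K\,\mathbb E_\omega\operatorname{dist}^2(H[W],\mathcal A_\omega[W]).$$

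Taking expectations over $W$ and applying (5.1) gives

$$\operatorname{dist}^2(H,\mathcal A_{\omega_0})\le8c^{-1}m^{2K}\,\mathbb E_\omega\operatorname{dist}^2(H,\mathcal A_\omega).$$

Since $\omega_0$ does not depend on $H$, this is the claimed operator inequality. ∎

## Appendix B. Proof of Theorem 4.4

In this appendix, constants depend only on $K,m,N,D$. We use two standard facts about a polynomial $q$ of degree at most $n$ in independent standard normal variables.

**(G1)** If $q$ takes values in a normed space, then $(\mathbb E\|q\|^4)^{1/4}\le C_n(\mathbb E\|q\|^2)^{1/2}$, where $C_n$ depends only on $n$ (see Carbery and Wright, 2001). By the Paley–Zygmund inequality, $\|q\|\ge\frac12(\mathbb E\|q\|^2)^{1/2}$ with probability at least some $c_n>0$.

**(G2)** If $q$ is scalar, the tensor of its partial derivatives of order $K$ has expected squared Frobenius norm at most $n^K\mathbb Eq^2$. The case $K=1$ follows from the Hermite expansion, and the general case by iteration.

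For $0\le l\le D$, let $\mathcal P_l$ be the set of partial derivatives of $f$ of order $D-l$. These are homogeneous of degree $l$. Put

$$\nu_l(\mathbf T)=\max_{p\in\mathcal P_l}\|p(\mathbf T[W])\|_*.$$

We rescale $f$ so that $\nu_0=1$. This does not change its zero set.

### B.1 An Algebraic Identity

Fix $0\le j<D$, a polynomial $p\in\mathcal P_{j+1}$, and a coordinate $(b,\mathbf i)\in[N]\times[m]^K$. Let $p_0=\partial_{b,\mathbf i}p$. Write $\mathbf T+sH$ for the tuple in which $sH$ is added to $T_b$. Define

$$\gamma(W)=p_0(\mathbf T[W]),$$

$$q_H(W)=\frac{d}{ds}p\big((\mathbf T+sH)[W]\big)\Big|_{s=0},\qquad\beta_H(W)=\frac{d}{ds}p_0\big((\mathbf T+sH)[W]\big)\Big|_{s=0}.$$

For $S\subseteq[K]$, let $\nabla_S$ take one gradient with respect to row $i_k$ of $W_k$ for each $k\in S$. It maps scalar functions of $W$ to functions with values in $\mathbb T_S$. Write $\nabla=\nabla_{[K]}$.

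Let $\mathcal A_W$ be the additive space whose loadings on $S$ are the contractions of $T_1,\dots,T_N$ with one row of $W_k$ in each mode $k\notin S$. There are at most $Nm^{K-|S|}$ of these. Let $\mathcal A_W^\circ$ be obtained by omitting the global loadings.

**Lemma B.1.** *We have $\nabla q_H-\gamma H\in\mathcal A_W$. If $N=1$ and $\mathbf T=T$, then in any norm*

$$\gamma^2\operatorname{dist}(H,\mathcal A_W^\circ)\le|\gamma|\,\|\nabla q_H\|+|\beta_H|\,\|\nabla q_T\|. \tag{B.1}$$

*Proof.* We have $q_H=\sum_{\mathbf u}\partial_{b,\mathbf u}p(\mathbf T[W])\,H[W]_{\mathbf u}$. By the Leibniz rule,

$$\nabla q_H=\sum_{\mathbf u}\sum_{S\subseteq[K]}\nabla_S\big\{\partial_{b,\mathbf u}p(\mathbf T[W])\big\}\otimes\nabla_{S^c}H[W]_{\mathbf u}. \tag{B.2}$$

Since $\nabla H[W]_{\mathbf u}=\mathbf 1\{\mathbf u=\mathbf i\}H$, the terms with $S=\emptyset$ sum to $\gamma H$.

For $S\ne\emptyset$, the chain rule writes the first factor as a linear combination of outer products of tensors $\nabla_BT_{b'}[W]_{\mathbf v}$, where $B$ runs over the blocks of a partition of $S$. Each such tensor is either zero or one of the loadings of $\mathcal A_W$ on $B$. This proves the first claim.

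Now let $N=1$. The only terms with $S\neq\emptyset$ that involve a global loading have $S=[K]$ and a single block. They sum to $\beta_HT$. Thus, modulo $\mathcal A_W^\circ$,

$$\nabla q_H\equiv\gamma H+\beta_HT.$$

Euler's identity gives $\beta_T=j\gamma$, so $\nabla q_T\equiv(j+1)\gamma T$. Therefore

$$\gamma^2H\equiv\gamma\nabla q_H-\frac{\beta_H}{j+1}\nabla q_T,$$

which gives (B.1). ∎

### B.2 Loadings from a Single Base Point

**Lemma B.2.** *Work in either setting. Let $0\le j<D$ and $\nu_j(\mathbf T)>0$. There are an index $b$ and an additive space $\mathcal A$, with numbers of loadings as in Theorem 4.4, such that for every $H\in\mathbb T$,*

$$\nu_j(\mathbf T)^2\operatorname{dist}(H,\mathcal A)\le C\,\nu_j^*\,\nu_{j+1}^*,\qquad\text{where }\ \nu_l^*=\max_{s\in\{0,1/D,\dots,1\}}\nu_l(\mathbf T+sH).$$

*Proof.* Choose $p_0\in\mathcal P_j$ attaining $\nu_j(\mathbf T)$, and write $p_0=\partial_{b,\mathbf i}p$ with $p\in\mathcal P_{j+1}$. Then $\|\gamma\|_*=\nu_j(\mathbf T)\le\nu_j^*$.

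The derivative at zero of a polynomial of degree at most $D$ is a fixed linear combination of its values at $0,1/D,\dots,1$. Hence

$$\|q_H\|_*\le C\nu_{j+1}^*,\qquad\|\beta_H\|_*\le C\nu_j^*.$$

When $N=1$, we also have $q_T=(j+1)p(T[W])$, so $\|q_T\|_*\le D\nu_{j+1}^*$.

*Setting F.* By Lemma B.1 and (G2), for every $H$,

$$\mathbb E\big[\gamma^2\operatorname{dist}^2(H,\mathcal A_W)\big]\le\mathbb E\|\nabla q_H\|_F^2\le C(\nu_{j+1}^*)^2.$$

Apply Theorem 5.2 to $\mathcal A_W$, where $W$ has density $\gamma^2/\mathbb E\gamma^2$ with respect to Gaussian measure. This yields one space $\mathcal A$ such that $\nu_j(\mathbf T)\operatorname{dist}(H,\mathcal A)\le C\nu_{j+1}^*$ for all $H$. Multiplying by $\nu_j(\mathbf T)\le\nu_j^*$ gives the claim.

If $N=1$, we use (B.1) instead. The Cauchy–Schwarz inequality, (G1) and (G2) give

$$\mathbb E\big[\gamma^4\operatorname{dist}^2(H,\mathcal A_W^\circ)\big]\le C(\nu_j^*\nu_{j+1}^*)^2.$$

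Apply Theorem 5.2 to $\mathcal A_W^\circ$ with density $\gamma^4/\mathbb E\gamma^4$, and note that $\mathbb E\gamma^4\ge\nu_j(\mathbf T)^4$.

*Setting S.* Choose a probe $W$, with rows of length at most one, such that $|\gamma(W)|=\nu_j(\mathbf T)$. For unit vectors $x_1,\dots,x_K$, add $s_kx_k$ to row $i_k$ of $W_k$. Then $q_H$ becomes a polynomial in $(s_1,\dots,s_K)$ of degree at most $D$ in each variable. By homogeneity in each $W_k$, it is bounded on $[0,1]^K$ by $2^{KD}\|q_H\|_*$.

Its mixed derivative at zero is $\langle\nabla q_H(W),x_1\otimes\cdots\otimes x_K\rangle$. Interpolation therefore gives $\|\nabla q_H(W)\|_\sigma\le C\|q_H\|_*$, and the same holds for $q_T$. Lemma B.1 now gives the claim with $\mathcal A=\mathcal A_W$, or with $\mathcal A=\mathcal A_W^\circ$ if $N=1$. ∎

### B.3 Choice of the Base Point

**Lemma B.3.** *In either setting, $\nu_D(\mathbf T)\le C\sum_{i=1}^D\rho(\mathbf T)^i\,\nu_{D-i}(\mathbf T)$.*

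*Proof.* Let $y\in\mathbb M^N$ be at distance $u$ from $\{f=0\}$. Expanding $f$ about $y$ and evaluating at a nearest zero gives

$$|f(y)|\le C\sum_{i=1}^Du^i\max_{p\in\mathcal P_{D-i}}|p(y)|.$$

Put $y=\mathbf T[W]$. In Setting S, take suprema over $W$.

In Setting F, (G1) gives $|f(y)|\ge\nu_D(\mathbf T)/2$ with probability at least $c$. By Markov's inequality, except with probability $c/2$, we have $u\le C\rho(\mathbf T)$ and $|p(y)|\le C\nu_l(\mathbf T)$ for all $l$ and all $p\in\mathcal P_l$. Any probe in both events proves the bound. ∎

**Lemma B.4.** *Let $a_0=1$ and $a_1,\dots,a_D\ge0$. Suppose that $a_D\le C_1\sum_{i=1}^D\eta^ia_{D-i}$, where $C_1\ge1$. Then some $j<D$ satisfies $a_j>0$ and $a_{j+1}\le2C_1\eta\,a_j$.*

*Proof.* Otherwise, by induction, every $a_j$ is positive and $a_{j+1}>2C_1\eta\,a_j$ for all $j<D$. Then $a_D\le C_1\sum_{i=1}^D(2C_1)^{-i}a_D<a_D$, which is impossible. ∎

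**Proof of Theorem 4.4.** Let $\mathcal C$ be the convex hull of $\mathcal H\cup(-\mathcal H)$, and put $a_l=\sup_{\mathbf T\in\mathcal C^N}\nu_l(\mathbf T)<\infty$.

Every tuple in $\mathcal C^N$ is a finite combination $\sum_u\theta_u\mathbf Y_u$ with $\mathbf Y_u\in\mathcal H^N$ and $\sum_u|\theta_u|\le N$. Expand $f$ using its symmetric $D$-linear form $\tilde f$, and apply the polarization identity

$$D!\,\tilde f(y_1,\dots,y_D)=\sum_{J\subseteq[D]}(-1)^{D-|J|}f\Big(\sum_{i\in J}y_i\Big).$$

This shows that $a_D\le C\sup\nu_D(\mathbf T)$, where the supremum is over the tuples in the hypothesis of the theorem. Those tuples lie in $D\,\mathcal C^N$, so Lemma B.3 gives

$$a_D\le C\sum_{i=1}^D\eta^ia_{D-i}.$$

Take $j$ from Lemma B.4, and choose $\mathbf T\in\mathcal C^N$ with $\nu_j(\mathbf T)\ge a_j/2$. For $H\in\mathcal H$ and $0\le s\le1$, we have $\mathbf T+sH\in2\,\mathcal C^N$. Hence $\nu_l^*\le2^Da_l$. Lemma B.2 now gives a single space $\mathcal A$ such that

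$$\operatorname{dist}(H,\mathcal A)\le Ca_{j+1}/a_j\le C\eta\qquad\text{for all }H\in\mathcal H.\qquad∎$$

## Appendix C. Proofs of the Remaining Results

We identify tensors with their vectorizations. The responses of $X_t$ form the ellipsoid

$$\mathcal H=\{\mathbb E[\xi X_t]:\mathbb E\xi^2\le1\}=\{\Sigma^{1/2}v:\|v\|\le1\},$$

and for every subspace $\mathcal A$,

$$\sup_{H\in\mathcal H}\operatorname{dist}^2(H,\mathcal A)=\|\Pi_{\mathcal A}^\perp\Sigma\Pi_{\mathcal A}^\perp\|. \tag{C.1}$$

**Proof of Theorem 4.1.** Put $N=m^K$.

*Right inequality.* Let $\mathcal A$ have at most $m-1$ loadings. Then $\dim\mathcal A[W]\le(m-1)m^{K-1}<N$, so there is a unit vector $y\perp\mathcal A[W]$. It satisfies $\mathbf W^\top y\perp\mathcal A$. For $\Sigma_0$ as in (3.1), it follows that

$$\lambda_{\min}(\mathbf W\Sigma_0\mathbf W^\top)\le y^\top\mathbf W\Sigma_0\mathbf W^\top y\le\operatorname{tr}\big(\mathbf W\Pi_{\mathcal A}^\perp\Sigma_0\Pi_{\mathcal A}^\perp\mathbf W^\top\big).$$

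By (1.2), the expectation of the right side is $N\operatorname{tr}(\Pi_{\mathcal A}^\perp\Sigma_0\Pi_{\mathcal A}^\perp)$. Since $\Sigma_0\preceq\Sigma$ and $\operatorname{rank}\Sigma_0\le N$, this is at most $N^2\|\Pi_{\mathcal A}^\perp\Sigma\Pi_{\mathcal A}^\perp\|$.

*Left inequality.* Identify $\mathbb M^N$ with the $N\times N$ matrices and take $f=\det$, so that $D=N$. The distance from a matrix to $\{f=0\}$ is its smallest singular value.

If each $T_b$ is a sum of $N$ elements of $\mathcal H$, then

$$(T_1,\dots,T_N)=N^{3/2}\Sigma^{1/2}\Xi\qquad\text{with }\|\Xi\|\le1.$$

The matrix $\Sigma_0=\Sigma^{1/2}\Xi\Xi^\top\Sigma^{1/2}$ is feasible in (3.1). Hence $\rho(\mathbf T)^2\le N^3\lambda_m^\otimes(\Sigma)$ in Setting F. Theorem 4.4 and (C.1) give the bound, with $N\sum_{S\ne\emptyset}m^{K-|S|}=R_m$ loadings. ∎

**Proof of Corollary 4.2.** Restricting (b) to windows and applying Theorem 4.1 gives (a).

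Conversely, assume (a), and write $X=X_0$. By Theorem 4.1, each window decomposes as $M^{(d)}+E^{(d)}$. Here $M^{(d)}$ lies in an additive space with at most $R=R_m$ loadings, and $\|\operatorname{Cov}(\operatorname{vec}E^{(d)})\|\le C_0$ uniformly in $d$.

The entries of $E^{(d)}$ are bounded in the Hilbert space spanned by the entries of $X$. Along a subsequence, each of them converges weakly, to an entry of an array $E$. By weak lower semicontinuity, every window of $E$ has covariance norm at most $C_0$. Put $M=X-E$, and let $\mathcal R$ be the linear space of arrays $\mathbb E[\xi M]$ with $\xi\in L^2$.

Use finitely supported probes of size $R+1$. Put $N=(R+1)^K$ and $f=\det$. For large $d$, the compressions of any $N$ responses of $M^{(d)}$ lie in a space of dimension less than $N$. Passing to the limit, we get $f(\mathbf T[W])=0$ for all $\mathbf T\in\mathcal R^N$ and all such $W$.

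Let $j<D$ be the largest index for which some $p_0\in\mathcal P_j$ is nonzero at some $\mathbf T[W]$ of this kind. Fix that $p_0$, $\mathbf T$ and $W$, so that $\gamma\neq0$. By the maximality of $j$, the function $q_H$ vanishes identically for every $H\in\mathcal R$.

Identity (B.2) holds entrywise for infinite arrays, because the probes are finitely supported. It therefore gives

$$\gamma H=\sum_aL_a\otimes\phi_a(H)\qquad\text{for all }H\in\mathcal R.$$

Here the $L_a$ are finitely many fixed arrays, and each entry of $\phi_a(H)$ is a fixed finite linear combination of entries of $H$. Since this holds for the response to every $\xi$, we conclude that $M=\sum_aL_a\otimes\gamma^{-1}\phi_a(M)$ almost surely.

Finally, weak stationarity gives an isometry from the span of $X_0$ onto the span of $X_t$. It carries this representation to every date. ∎

**Proof of Theorem 4.3.** Take $N=1$, and let $f$ be the polynomial in Assumption 1. If $Z\in\mathscr Z$, then $f(Z[W])=0$ for every probe. Hence, in either setting,

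$$\rho(T)\le m^{K/2}\operatorname{dist}(T,\mathscr Z).$$

For (i), apply Theorem 4.4 to the ellipsoid of responses and use (C.1). A sum of $D$ responses is $D$ times a response, and $\mathscr Z$ is closed under scaling.

For (ii), apply Theorem 4.4 to $\{0,X_1,\dots,X_n\}$.

For (iii), work in either setting. Write $X=X_t$, and let $X'$ be an independent copy. Put

$$\eta^2=\mathbb E\rho(X)^2,\qquad a_l^2=\mathbb E\nu_l(X)^2.$$

Each $\nu_l(X)$ is the norm of a vector-valued polynomial in $X$, so (G1) applies to it. In particular, $\nu_D(X)\ge a_D/2$ with probability at least $c$. By Markov's inequality, except with probability $c/2$, we have $\rho(X)\le C\eta$ and $\nu_l(X)\le Ca_l$ for all $l$. Lemma B.3, applied at an outcome in both events, gives $a_D\le C\sum_i\eta^ia_{D-i}$. Take $j$ from Lemma B.4.

Form $\nu_l^*$ with $T=X$ and $H=X'$. Since $X+sX'$ has the law of $\sqrt{1+s^2}\,X$, (G1) gives $\mathbb E(\nu_l^*)^4\le Ca_l^4$. Therefore

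$$\mathbb E(\nu_j^*\nu_{j+1}^*)^2\le Ca_j^2a_{j+1}^2\le C\eta^2\,\mathbb E\nu_j(X)^4.$$

Because $a_j>0$, some value $T$ of $X$ satisfies both

$$\nu_j(T)>0\qquad\text{and}\qquad\mathbb E_{X'}(\nu_j^*\nu_{j+1}^*)^2\le C\eta^2\nu_j(T)^4.$$

The space that Lemma B.2 assigns to this $T$ satisfies $\mathbb E\operatorname{dist}^2(X',\mathcal A)\le C\eta^2$. ∎

**Proof of Proposition 2.1.** Put $m=2R+1$. Take $d_k=m$ for $k\in S$, and $d_k=Rm^{|S|}+1$ for $k\notin S$.

Let $\mathcal Y\subset\mathbb T_S$ be the union of the additive spaces with at most $R$ loadings, all on proper subsets of $S$. This is a semialgebraic set of dimension at most $2Rm^{|S|-1}<m^{|S|}$, so it is not dense. It is also a cone, so we can choose $L$ with $\operatorname{dist}(L,\mathcal Y)\ge1$. Let the $F_t$ be independent standard Gaussian elements of $\mathbb T_{S^c}$.

Take $\mathcal A$ as in the statement. Its loadings on subsets of $S$ generate a subspace of $\mathbb T_S$ that is contained in $\mathcal Y$. Hence there is a unit tensor $y\in\mathbb T_S$, orthogonal to that subspace, with $\langle y,L\rangle\ge1$.

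Next choose unit vectors $x_k$ for $k\notin S$, in increasing order of $k$. At step $k$, consider each loading $L_a$ for which $k$ is the largest element of $S_a\setminus S$. Require that $L_a$ vanish when contracted with the vectors $x_l$, $l\in S_a\setminus S$. This imposes at most $Rm^{|S|}<d_k$ linear conditions on $x_k$, so the choice is possible.

The unit tensor $z=y\otimes\bigotimes_{k\notin S}x_k$ is orthogonal to $\mathcal A$, and

$$\operatorname{Var}\langle z,X_t\rangle=\langle y,L\rangle^2\ge1.\qquad∎$$
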